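# Fast discrete convolution with the logarithmic kernel in $\mathbb R^2$: sublinear dependence on the precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sums $\sum_{l\ne k}\log|z_k-z_l|\,f_l$ over $N$ distinct points of the plane, computed with error at most $2^{-p}\sum_l|f_l|$. Operations are counted in exact arithmetic, after a precomputation that depends on the points. The Sparse Bessel Decomposition needs about $N^{4/3}$ operations for points on a curve, and the Fast Multipole Method needs $O(Np)$. We prove the bound $O(Np^{\eta}(1+p^2/\log N)^{1/3})$ for every fixed $\eta>0$ and every set of points. When $p=O(\log N)$, this is $O(Np^{1/3+\eta})$, and it improves to $O(N\log^2p)$ for points equispaced in the parameter of a simple regular $C^{1,\nu}$ curve. The bound $O(N\sqrt{p\log p})$ holds in all cases. The precomputation costs the same amount plus $O(N\log N)$. The new step is to round neighboring points to a lattice and to undo the rounding with a few Cauchy matrices.

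## Introduction

Iterative solvers for boundary integral equations apply one dense matrix to many vectors. For the Laplace single layer potential in the plane, this product is the discrete convolution

$$q_k=\sum_{l\ne k}\log|z_k-z_l|\,f_l,\qquad k=1,\dots,N,\tag{1}$$

where $z_1,\dots,z_N$ are distinct points of $\mathbb R^2=\mathbb C$ and $N\ge2$. Given a tolerance $0<\varepsilon\le1/4$, we want each $q_k$ with error at most $\varepsilon\sum_l|f_l|$. We write $p=\lceil\log_2(1/\varepsilon)\rceil$. Work that depends only on the points and on $\varepsilon$ is called *off-line*, and work repeated for each $f$ is called *on-line*.

The Sparse Bessel Decomposition (SBD) of Averseng [4] evaluates (1) by non-uniform Fourier transforms and a sparse close correction. Theorem 1 of [4] concerns points uniformly distributed on a regular curve and a parameter $\alpha\in[0,1/6]$. Up to logarithms and factors depending on $\varepsilon$, it gives an off-line cost $N^{2-3\alpha}+N^{4/3+\alpha}$ and an on-line cost $N^{4/3+\alpha}$.

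Multilevel methods have a better dependence on $N$. The Fast Multipole Method (FMM) [7, 12], extended to arbitrary point sets in [6], is linear in $N$ once its tree is built. Its usual cost for (1) is $O(Np)$ [18], hence $O(N\log N)$ when $\varepsilon$ is a negative power of $N$. Recent multilevel Fourier methods [9, 15] are often faster in practice but, to our knowledge, do not lower the power of $p$. What remains to be improved is therefore the cost per point as a function of $p$.

More is known for the Cauchy kernel $1/(z_k-z_l)$, which gives the gradient of the potential (Trummer's problem). Reif and Tate [20], following work with Pan [19], reach $O(N\log^2p)$ by combining the FMM with fast polynomial arithmetic. We quote this result from memory and do not use it. Close interactions are cheap for that kernel because they are values of a rational function [11], which is not the case for the logarithm. With boxes of $S$ points, polynomial arithmetic reduces the far interactions in (1) to about $p/S$ operations per point, but the close ones still cost $S$. Balancing the two stops at $\sqrt p$.

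We go below $\sqrt p$ in two steps. First, displacing the points by a relative amount $2^{-b}$ changes the logarithmic matrix by a sum of about $p/b$ Cauchy-like matrices. So the close points can be rounded to $b$ bits for about $p/b$ operations each. Second, after rounding, the close interactions split into small tiles of which few are distinct. Identical tiles are applied together by fast rectangular matrix multiplication, for about $Sb/\log N$ operations per point. The three costs balance at $S=b=(p\log N)^{1/3}$.

We count arithmetic operations at unit cost, as in [4]. Off-line, we also allow comparisons, elementary functions, integer parts and the usual quadtree primitive, which returns the smallest dyadic square containing two points [14, Ch. 2]. The on-line part is a fixed sequence of additions, multiplications by precomputed constants, and extractions of real and imaginary parts.

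**Theorem 1.** *Let $z_1,\dots,z_N$ be distinct points of the plane, and let $\Phi$ be any of the three quantities below. After $O(N\log N+N\Phi)$ off-line operations, (1) can be evaluated for any $f\in\mathbb C^N$, with error at most $\varepsilon\sum_l|f_l|$ in each entry, in $O(N\Phi)$ on-line operations.*

*(i) For every $\eta>0$, with constants depending only on $\eta$,*
$$\Phi=p^{\eta}\Big(1+\frac{p^2}{\log N}\Big)^{1/3}.$$

*(ii) With absolute constants,*
$$\Phi=\sqrt{p\log p}.$$

*(iii) If $z_k=\gamma(k/N)$, where $\gamma$ parametrizes a simple arc on $[0,1]$ or a simple closed curve on $\mathbb R/\mathbb Z$, is of class $C^{1,\nu}$ with $0<\nu\le1$, and has nonvanishing derivative, then, with constants depending only on $\gamma$ and $\nu$,*
$$\Phi=\Big(1+\frac p{\log N}\Big)\log^2p.$$

For $\varepsilon=N^{-c}$ with $c>0$ fixed, the on-line cost is thus $O(N(\log N)^{1/3+\eta})$ for arbitrary points, and $O(N(\log\log N)^2)$ in case (iii). Parts (i) and (iii) are the main results. Part (ii) is the balance described above. It already improves each bound of [4, Theorem 1], with no assumption on the points.

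Several ingredients are borrowed. The far part is an FMM with translations by convolution [13] and polynomial arithmetic in the spirit of [19, 20]. Rounding nodes to a grid and correcting by a series is familiar from non-uniform Fourier transforms [2]. Exploiting repeated small configurations is the "four Russians" idea [3], and FMM codes batch identical translation operators into matrix products [16]. We have not seen the reduction of Section 4, or its use for close interactions, elsewhere.

Section 1 outlines the algorithm and Section 2 recalls the algebraic tools. Section 3 treats the far interactions. Section 4 shows how to displace points by a quadrature on the circle, and Section 5 applies this to the close interactions. Theorem 1 is proved in Section 6.

## 1. Summary of the algorithm

We describe case (i). In case (ii), the close interactions are summed directly. In case (iii), the rounded points form arithmetic progressions and the tiles are replaced by Toeplitz matrices.

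**Off-line part**

- **Inputs:** The points, the precision $p$, a box size $S$ and a number of bits $b$.
- **Marking:** Select $O(N/S)$ dyadic squares. They split the pairs $(k,l)$ into far blocks and close blocks.
- **Rounding:** Subdivide each close block, normalize each piece by a Möbius map, and round its points to $b+O(1)$ bits.
- **Grouping:** Cut the pieces into square tiles and collect the tiles with the same rounded points.
- **Outputs:** The blocks, the groups of tiles, and the constants used on-line.

**On-line part**

- **Input:** A vector $f$.
- **Far approximation:** Evaluate the far blocks by expansions of degree $2p$.
- **Rounded close interactions:** Apply each group of identical tiles as a matrix-matrix product.
- **Close correction:** Undo the rounding by $2\lceil p/b\rceil$ Cauchy products per piece, and undo the Möbius map.
- **Output:** The sum of these contributions.

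To apply a real matrix *to accuracy $2^{-p}$* means to apply exactly another real matrix whose entries differ from it by at most $2^{-p}$. Each pair $k\ne l$ will belong to exactly one block, and each block will be applied to accuracy $2^{-p}$. The final error is then at most $\varepsilon\sum_l|f_l|$. Since the matrices are real, we treat $\operatorname{Re}f$ and $\operatorname{Im}f$ separately. From now on $f$ is real.

## 2. Fast polynomial and matrix arithmetic

We use the following classical facts [10, Chs. 8–10]. Over $\mathbb C$, multiplication and division of polynomials or truncated series of degree $P$ cost $O(P\log P)$. Evaluating a polynomial of degree at most $n$ at $n$ points costs $O(n\log^2n)$. So does reducing a sum of $n$ simple fractions to a common denominator. Part (b) below is due to Gerasoulis [11].

**Lemma 1.** *Let $n,P\ge2$.*

*(a) Given $y_1,\dots,y_n\in\mathbb C$, one can evaluate a polynomial of degree $P$ at these points, or compute the power sums $\sum_lf_ly_l^j$ for $0\le j\le P$, in $O(P\log P+n\log^2n)$ operations.*

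*(b) Let $I,J$ be equal or disjoint index sets with $|I|+|J|\le n$. Assume $y_k\ne y_l$ whenever $k\in I$, $l\in J$ and $k\ne l$. For any complex vector $v$, the sums $\sum_{l\in J\setminus\{k\}}v_l/(y_k-y_l)$, $k\in I$, can be computed in $O(n\log^2n)$ operations.*

*Proof.* For (a), reduce the polynomial modulo $\prod_l(T-y_l)$ before evaluating it. The power sums are the Taylor coefficients of $\sum_lf_l/(1-y_lT)$, obtained by one division of series.

For (b), write $\sum_{l\in J}v_l/(T-y_l)=U(T)/V(T)$ with $V=\prod_{l\in J}(T-y_l)$. If $I$ and $J$ are disjoint, the sums are $U(y_k)/V(y_k)$. If $I=J$, expanding at $y_k$ shows that they are $\big(U'(y_k)-\tfrac12v_kV''(y_k)\big)/V'(y_k)$. ∎

Lotti and Romani [17] proved that the exponent $\omega(1,1,\kappa)$ of rectangular matrix multiplication satisfies $\inf_\kappa(\omega(1,1,\kappa)-\kappa)=1$. In other words, for every $\eta>0$ there are an integer $\kappa$ and a constant $C_\eta$ such that a bilinear algorithm multiplies a $\tau\times\tau$ matrix by a $\tau\times\tau^\kappa$ matrix in $C_\eta\tau^{\kappa+1+\eta}$ operations, for all $\tau\ge1$. Forming batches of $\tau^\kappa$ vectors, and padding the last batch with zeros, gives the following.

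**Lemma 2.** *A $\tau\times\tau$ matrix can be applied to $m$ vectors in $C_\eta\tau^{1+\eta}(m+\tau^\kappa)$ operations.*

Once the points or the matrix are fixed, all these algorithms are linear in the remaining input. Their constants can be precomputed within the same bounds.

## 3. The far approximation

### 3.1 Marked squares

Enclose the points in a half-open square, the *root*, whose side is comparable to their diameter. *Dyadic squares* are the half-open squares obtained from it by repeated subdivision into four children. Two dyadic squares are *neighbors* if they have the same side and their closures meet. In particular, a square is its own neighbor.

Let $\mathcal F$ be a finite family of dyadic squares containing the root. Its members are called *marked*. The *items* of a dyadic square $Q$ are of two kinds:

- the maximal marked squares strictly contained in $Q$, called *square items*;
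- the points of $Q$ that lie in no square item, called *point items*.

**Definition 1.** Let $S$ be an integer with $2\le S\le N$. The family $\mathcal F$ is *$S$-admissible* if $|\mathcal F|\le C_0N/S$, and every dyadic square has at most $C_0S$ point items and at most four square items.

**Lemma 3.** *Every point set has an $S$-admissible family with $C_0=4$.*

*Proof.* Sufficiently small squares contain at most one point, and we leave them unmarked. Proceeding by increasing side, mark a square if it has at least $S$ point items or at least two square items. Mark the root in any case.

A marked child of $Q$ contributes one square item to $Q$. An unmarked child contributes fewer than $S$ point items and at most one square item. This gives the bounds on items.

Distinct marked squares have disjoint sets of point items, so at most $N/S$ of them have $S$ or more. Every other marked square, except perhaps the root, has at least two children in the tree $\mathcal F$ ordered by inclusion. A tree has fewer branching nodes than leaves. Hence $|\mathcal F|\le2N/S+1\le3N/S$. ∎

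### 3.2 Far and close blocks

We regard a point as an item of side $0$ which is its own center. Two items, not both points, are *separated* if the smaller is not contained in a neighbor of the larger.

Consider an ordered pair $(Q,Q')$ of neighbors, at least one of which is marked. There are at most $18|\mathcal F|$ such pairs. To each we attach:

- the *close block* $\{(k,l)\in I\times J:k\ne l\}$, where $I$ and $J$ index the point items of $Q$ and $Q'$;
- a *far block* $\{(k,l):z_k\in X,\ z_l\in Y\}$ for each separated pair of items $X$ of $Q$ and $Y$ of $Q'$.

The sets $I$ and $J$ are equal or disjoint.

**Lemma 4.** *Each pair $(k,l)$ with $k\ne l$ belongs to exactly one block.*

*Proof.* Call a side $h$ *active* if the dyadic squares $Q\ni z_k$ and $Q'\ni z_l$ of side $h$ are neighbors and one of them is marked. The side of the root is active and $\mathcal F$ is finite, so there is a least active side. Only active sides can produce a block containing $(k,l)$.

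Let $h$ be active, and let $X\ni z_k$ and $Y\ni z_l$ be the corresponding items of $Q$ and $Q'$. We show that $(k,l)$ lies in a block of $(Q,Q')$ exactly when $h$ is the least active side.

If $X$ and $Y$ are both points, the pair is in the close block. No smaller marked square contains either point, so $h$ is least.

Otherwise, let $h_1<h$ be the side of the larger item. If $X$ and $Y$ are not separated, the pair is in no block of $(Q,Q')$, and $h_1$ is active. If they are separated, the pair is in a far block. The squares containing the two points are then not neighbors for any side at most $h_1$. For sides strictly between $h_1$ and $h$, neither is marked, by maximality of square items. So $h$ is least. ∎

We denote by $D$ the *close matrix*, equal to $\log|z_k-z_l|$ on the close blocks and to zero elsewhere. For an admissible family, it consists of $O(N/S)$ blocks with $O(S)$ rows and columns.

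### 3.3 Evaluation of the far blocks

**Proposition 1.** *For an $S$-admissible family, all far blocks can be applied to accuracy $2^{-p}$ in*
$$O\Big(N\Big(\frac{p\log p}{S}+\log^2S\Big)\Big)$$
*on-line operations.*

*Proof.* Let $X,Y$ be separated items with centers $c_X,c_Y$ and sides $h\ge h'$ in some order. Put $d=c_X-c_Y$, so that $|d|\ge(3h+h')/2$. For $z_k\in X$ and $z_l\in Y$, put $x=z_k-c_X$ and $y=z_l-c_Y$. Then
$$\frac{|x-y|}{|d|}\le\frac{\sqrt2\,(h+h')}{3h+h'}\le\frac1{\sqrt2}.$$
Truncate the series of $\log(1+(x-y)/d)$ at degree $P=2p$. With $g_0(d)=\log|d|$ and $g_m(d)=(-1)^{m-1}(m-1)!\,d^{-m}$ for $m\ge1$, we obtain
$$\Big|\log|z_k-z_l|-\operatorname{Re}\sum_{i+j\le P}g_{i+j}(d)\,\frac{x^i}{i!}\,\frac{(-y)^j}{j!}\Big|\le\sum_{m>P}\frac{2^{-m/2}}m\le2^{-p}.\tag{3.1}$$
We apply this approximation exactly, in three steps.

*Moments.* For each marked $Y$, from small to large, compute
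$$\mu_j(Y)=\sum_{z_l\in Y}f_l\frac{(z_l-c_Y)^j}{j!},\qquad0\le j\le P.$$
The point items contribute power sums. A square item $Y'$ contributes the convolution of $\mu(Y')$ with the sequence $(c_{Y'}-c_Y)^j/j!$.

*Interactions.* Attach to each marked $X$ a polynomial $\sum_{i\le P}\ell_i(X)(z-c_X)^i/i!$, initially zero. The far blocks of a pair $(Q,Q')$ are processed as follows.

- For two squares $X,Y$, add $\sum_{j\le P-i}(-1)^jg_{i+j}(d)\mu_j(Y)$ to each $\ell_i(X)$. This is one convolution.
- For a square $Y$ and the point items $z_k$ of $Q$ separated from it, add $\sum_{j\le P}(-1)^jg_j(z_k-c_Y)\mu_j(Y)$ to the $k$-th output. Apart from the term $j=0$, this evaluates one polynomial at the points $1/(z_k-c_Y)$.
- For a square $X$ and the point items $z_l$ of $Q'$ separated from it, add $\sum_lg_i(c_X-z_l)f_l$ to each $\ell_i(X)$. Apart from $i=0$, these are scaled power sums.

Each pair $(Q,Q')$ requires at most $16+4+4$ such tasks.

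*Evaluation.* Take the marked squares from large to small. Re-expand the polynomial of each one about the centers of its square items, by a convolution, and add the results to their polynomials. Evaluate it at its point items and add the values to their outputs. Finally, take real parts.

Re-expansion of moments and polynomials is exact, so (3.1) is the only error. There are $O(N/S)$ tasks in all, and each costs $O(p\log p+S\log^2S)$ by Section 2. ∎

## 4. Circular quadrature for displaced points

We approximate $\log(1+u)=\int_0^1u\,(1+su)^{-1}ds$ by a quadrature whose nodes lie on the unit circle. For $M\ge1$, let
$$\xi_r=e^{2\pi ir/M},\qquad\sigma_r=\frac1M\sum_{m=0}^{M-1}\frac{\xi_r^{-m}}{m+1},\qquad0\le r<M.$$

**Lemma 5.** *If $|u|\le1/2$, then*
$$\Big|\log(1+u)-\sum_{r=0}^{M-1}\sigma_r\frac u{1+\xi_ru}\Big|\le|u|^M.$$

*Proof.* By Fourier inversion, $\sum_r\sigma_r\xi_r^m=1/(1+(m\bmod M))$. The sum over $r$ therefore equals
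$$\sum_{m\ge0}\frac{(-1)^mu^{m+1}}{1+(m\bmod M)}.$$
Its terms agree with those of $\log(1+u)$ for $m<M$, and the later coefficients differ by at most $1$. The error is at most $|u|^{M+1}/(1-|u|)\le|u|^M$. ∎

The next result is the key step. It allows us to replace a set of points by any nearby set for which the logarithmic matrix is easier to apply.

**Proposition 2.** *Let $I,J$ be equal or disjoint, with $|I|+|J|\le n$ and $n\ge2$, and let $b\ge1$. Let $(\zeta_k)$ and $(w_k)$ be complex numbers such that, for $k\in I$, $l\in J$ and $k\ne l$,*
$$w_k\ne w_l,\qquad|(\zeta_k-\zeta_l)-(w_k-w_l)|\le2^{-b}|w_k-w_l|.\tag{4.1}$$
*Then the matrix with entries $\log|\zeta_k-\zeta_l|-\log|w_k-w_l|$ for $k\ne l$, and $0$ for $k=l$, can be applied to accuracy $2^{-p}$ in $O((1+p/b)\,n\log^2n)$ operations.*

*Proof.* Put $\delta_k=\zeta_k-w_k$ and $u_{kl}=(\delta_k-\delta_l)/(w_k-w_l)$. The entry to be approximated is $\operatorname{Re}\log(1+u_{kl})$, and $|u_{kl}|\le2^{-b}$. By Lemma 5 with $M=\lceil p/b\rceil$, it is within $2^{-p}$ of
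$$\operatorname{Re}\sum_{r=0}^{M-1}\sigma_r\frac{u_{kl}}{1+\xi_ru_{kl}}=\operatorname{Re}\sum_{r=0}^{M-1}\sigma_r\frac{\delta_k-\delta_l}{y^r_k-y^r_l},\qquad y_k^r=w_k+\xi_r\delta_k.$$
The denominators equal $(w_k-w_l)(1+\xi_ru_{kl})$, so they do not vanish. For each $r$,
$$\sum_{l\ne k}\frac{\delta_k-\delta_l}{y_k^r-y_l^r}f_l=\delta_k\sum_{l\ne k}\frac{f_l}{y^r_k-y^r_l}-\sum_{l\ne k}\frac{\delta_lf_l}{y^r_k-y^r_l}.$$
Thus $2M$ applications of Lemma 1(b) suffice. ∎

## 5. Application to the close interactions

### 5.1 Arbitrary points

A close block may contain distances of very different sizes, so one lattice cannot satisfy (4.1) with few bits. We first cut the block into pieces that each have a single scale. The construction is a semi-separated pair decomposition, in the spirit of [1], obtained by multidimensional divide-and-conquer [5].

**Lemma 6.** *Let $I,J$ be equal or disjoint, with $|I|+|J|\le n$ and $n\ge2$. In $O(n\log^3n)$ operations, one can partition $\{(k,l)\in I\times J:k\ne l\}$ into products $A\times B$, called pieces, with $\sum(|A|+|B|)=O(n\log^3n)$ and the following property. For each piece there are $a\in\mathbb C$ and $R>0$ such that the numbers $\zeta_k=R/(z_k-a)$ satisfy*
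$$|\zeta_k|\le1\quad(k\in A\cup B),\qquad|\zeta_k-\zeta_l|\ge\tfrac16\quad(k\in A,\ l\in B).\tag{5.1}$$

*Proof.* We *bisect* a product $A\times B$ along a real function $\varphi$ as follows. Sort $A\cup B$ by the values $\varphi(z_k)$, breaking ties arbitrarily, and cut the list into halves $E_1,E_2$. Output
$$(A\cap E_1)\times(B\cap E_2)\quad\text{and}\quad(A\cap E_2)\times(B\cap E_1),$$
and continue recursively inside $E_1$ and $E_2$. Empty products are discarded.

This partitions the off-diagonal pairs of $A\times B$. The total size of the outputs and the running time are both $O((|A|+|B|)\log n)$. In each output, the two index sets are disjoint, and there is a threshold $\theta$ with $\varphi\le\theta$ on one of them and $\varphi\ge\theta$ on the other.

Bisect $I\times J$ along $\operatorname{Re}z$, and then bisect each output along $\operatorname{Im}z$. In each resulting product, the two sets lie in opposite closed quadrants with a common vertex $c$. Bisect this product along $|z-c|$. The resulting pieces have the stated total size.

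In a piece, one set is *inner* and the other *outer*: they satisfy $|z-c|\le R$ and $|z-c|\ge R$ respectively, where $R$ is the distance from $c$ to the outer set. We have $R>0$, since otherwise $c$ would be a point of both sets.

Choose $a=c+R(\pm1\pm i)$ in one of the two other quadrants. Its distance to each occupied quadrant is at least $R$, so $|\zeta_k|\le1$. Let $x$ be an inner point and $y$ an outer point. Since $x-c$ and $c-y$ lie in the same quadrant, $|x-y|\ge|y-c|$. Also
$$|x-a|\le(1+\sqrt2)R,\qquad|y-a|\le(1+\sqrt2)|y-c|.$$
Consequently,
$$\Big|\frac R{x-a}-\frac R{y-a}\Big|=\frac{R\,|x-y|}{|x-a|\,|y-a|}\ge\frac1{(1+\sqrt2)^2}>\frac16.\qquad∎$$

**Proposition 3.** *Fix $\eta>0$ and an $S$-admissible family. Let $b\ge1$ be an integer such that*
$$t=\Big\lfloor\frac{\log_2N}{60\,b}\Big\rfloor\ge1.$$
*Then $D$ can be applied to accuracy $2^{-p}$ in*
$$O\Big(N\Big(1+\frac pb\Big)\log^5S+NS^\eta\Big(\frac St+\log^3S\Big)\Big)$$
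*on-line operations, with a constant depending on $\eta$ and $C_0$.*

*Proof.* Apply Lemma 6 to every close block. Summing over all pieces of all blocks,
$$\sum(|A|+|B|)=O(N\log^3S),\qquad\sum|A|\,|B|=O(NS).\tag{5.2}$$

*Normalization.* On a piece,
$$\log|z_k-z_l|=\log|\zeta_k-\zeta_l|+\log|z_k-a|+\log|z_l-a|-\log R.$$
The last three terms form a matrix of rank at most two, which is applied exactly in $O(|A|+|B|)$ operations.

*Rounding.* Obtain $w_k$ by rounding both coordinates of $\zeta_k$ down to multiples of $2^{-b-4}$. For $k\in A$ and $l\in B$, (5.1) gives
$$|(\zeta_k-\zeta_l)-(w_k-w_l)|\le\sqrt2\cdot2^{-b-4}<\frac{2^{-b}}{11},\qquad|w_k-w_l|\ge\frac16-\frac1{22}>\frac1{11}.$$
So (4.1) holds. By Proposition 2 and (5.2), the differences $\log|\zeta_k-\zeta_l|-\log|w_k-w_l|$ on all pieces are applied to accuracy $2^{-p}$ in $O(N(1+p/b)\log^5S)$ operations. It remains to apply the matrices $(\log|w_k-w_l|)$, and we do this exactly.

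*Tiles.* For a given piece, put $\tau=\min(t,|A|,|B|)$ and cut $A$ and $B$ into groups of $\tau$ indices. Complete a short group by repeating one of its points. Repeated columns receive input zero, and repeated rows are discarded. The piece is now covered by at most $4|A||B|/\tau^2$ tiles of size $\tau\times\tau$. Since
$$\frac{|A||B|}\tau\le\frac{|A||B|}t+|A|+|B|,$$
(5.2) yields
$$\sum_{\text{tiles}}\tau=O\Big(\frac{NS}t+N\log^3S\Big).\tag{5.3}$$

*Grouping.* The matrix of a tile is determined by its *pattern*, which consists of $\tau$ and the ordered list of its $2\tau$ rounded points. By (5.1), a rounded point takes at most $(2^{b+5}+1)^2\le2^{14b}$ values. The number of patterns in the whole problem is therefore at most
$$t\,2^{28bt}\le t\sqrt N.\tag{5.4}$$
For each pattern that occurs, collect the input vectors of all tiles with that pattern and use Lemma 2. Adding the results to the outputs takes $\tau$ more operations per tile. The total is
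$$O\Big(\sum_{\text{tiles}}\tau^{1+\eta}+\sqrt N\,t^{\kappa+2+\eta}\Big).$$
The first term is controlled by (5.3), because $\tau\le C_0S$. The second is $O(N)$, because $t\le\log_2N$ and $\kappa$ depends only on $\eta$. ∎

### 5.2 Equispaced points on a curve

In this subsection, constants depend on $\gamma$ and $\nu$.

**Proposition 4.** *Assume the hypothesis of Theorem 1(iii). There is $N_0$ such that, if $N\ge N_0$ and $p\le\sqrt N$, then there is a $p$-admissible family for which $D$ can be applied to accuracy $2^{-p}$ in $O(N(1+p/\log N)\log^2p)$ on-line operations.*

*Proof.* Since $\gamma$ is $C^1$, regular and simple, compactness gives $c>0$ such that
$$|\gamma(s)-\gamma(s')|\ge c\operatorname{dist}(s,s'),\tag{5.5}$$
where the distance is taken modulo $1$ for a closed curve.

Let $H$ be the side of the root, and let $h_0$ be the dyadic side in $(Hp/2N,\,Hp/N]$. Mark every dyadic square of side at least $h_0$ that contains a point. The curve has finite length, so it meets $O(H/h)$ squares of side $h$. Hence $|\mathcal F|=O(N/p)$.

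A square of side greater than $h_0$ has no point items and at most four square items. A square of side at most $h_0$ has no square items, and it contains $O(p)$ points by (5.5). The family is thus $p$-admissible, and its nonempty close blocks come from neighbors of side $h_0$.

By (5.5), the indices of such a block lie in a window of $O(p)$ consecutive integers. For a closed curve, we choose their representatives modulo $N$ in this window. Let $v=z_{m+1}-z_m$ for two consecutive indices of the window, and set $w_k=kv$.

We have $|Nv|\ge c$, and $Nv$ is an average of $\gamma'$ over part of the window. Therefore $|\gamma'(s)-Nv|\le C(p/N)^\nu$ whenever $Ns$ is in the interval spanned by the window. Integrating from $l/N$ to $k/N$ and using $p\le\sqrt N$, we get
$$|(z_k-z_l)-(w_k-w_l)|\le C'N^{-\nu/2}|w_k-w_l|.$$
For $N\ge N_0$, condition (4.1) follows with $\zeta=z$ and $b=\frac\nu4\log_2N\ge1$.

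The matrix with entries $\log|w_k-w_l|=\log|k-l|+\log|v|$ for $k\ne l$, and $0$ for $k=l$, is a submatrix of a Toeplitz matrix of order $O(p)$. One convolution applies it in $O(p\log p)$ operations. Proposition 2 supplies the correction in $O((1+p/\log N)\,p\log^2p)$ operations. There are $O(N/p)$ blocks. ∎

## 6. Complexity estimates

We now prove Theorem 1. The error bound follows from Lemma 4, as explained in Section 1. It remains to choose the parameters and count operations.

### 6.1 On-line computations

**Case (ii).** Take $S=\lceil\sqrt{p\log_2p}\rceil$. If $N<S$, direct summation costs $O(NS)$. Otherwise, use the family of Lemma 3 and apply $D$ directly, in $O(NS)$ operations. With Proposition 1, the total is
$$O\Big(N\Big(\frac{p\log p}S+\log^2S+S\Big)\Big)=O\big(N\sqrt{p\log p}\big).$$

**Case (i).** Put $\lambda=\log_2N$ and $K=(1+p^2/\lambda)^{1/3}$. If $\lambda<1400\sqrt p$, then $K^3>p^{3/2}/1400$, and the bound follows from case (ii).

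Assume now that $\lambda\ge1400\sqrt p$. Then $1<K\le\sqrt p$. Use the family of Lemma 3 with
$$S=b=\lceil p/K\rceil.$$
We have $2\le b\le p$. Since $1400^{2/3}>120$, we also have
$$b\le\frac{2p}K\le2(p\lambda)^{1/3}\le\frac\lambda{60}.$$
Thus $S\le N$, and Proposition 3 applies with $t\ge\lambda/(120b)$. Moreover,
$$\frac pS=\frac pb\le K,\qquad\frac St\le\frac{120\,b^2}\lambda\le\frac{480\,p^2}{\lambda K^2}\le480K.$$
Propositions 1 and 3, with $\eta/2$ in place of $\eta$, bound the cost by
$$O\big(NK\log^5p+Np^{\eta/2}(K+\log^3p)\big)=O(Np^\eta K).$$

**Case (iii).** If $N\ge N_0$ and $p\le\sqrt N$, add the bounds of Propositions 1 and 4 with $S=p$. Otherwise $\log N=O(\log p)$. Then $\sqrt{p\log p}=O((1+p/\log N)\log^2p)$, and case (ii) suffices.

### 6.2 Off-line computations

**Marked squares and blocks.** The compressed quadtree has the points as leaves. Its internal nodes are the dyadic squares with points in at least two children. It is built in $O(N\log N)$ operations. Once its nodes are listed in preorder, the largest node inside a given dyadic square is found by binary search in $O(\log N)$ operations [14, Ch. 2].

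In Lemma 3, a square other than the root is never marked if all its points lie in one child. Indeed, its items are then either that child alone, or the items of an unmarked child. One upward pass through the compressed quadtree therefore finds $\mathcal F$ in $O(N)$ operations.

To list the items of a square $Q$, find the largest node inside $Q$ and descend from it. Stop at leaves and at marked nodes strictly smaller than $Q$. The explored tree has $O(S)$ leaves and no unary nodes. All blocks are thus listed in $O((N/S)(S+\log N))$ operations.

For the family of Proposition 4, locate each point in the grid of side $h_0$ and sort. Then form the coarser levels in turn and find neighbors by binary search. This also costs $O(N\log N)$.

**Pieces and tiles.** By Lemma 6 and (5.2), the pieces and the rounded points are computed in $O(N\log^3S)$ operations. The pattern of a tile is encoded in $O(\tau)$ operations as an integer of size $O(t\sqrt N)$. Tiles are grouped using a table of that size, within the bound (5.3) plus $O(N)$. By (5.4), forming the matrices of the patterns that occur and preparing them for Lemma 2 costs $O(\sqrt N(\log N)^{\kappa+3+\eta})=O(N)$.

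**Remaining constants.** The weights $\sigma_r$ are computed once, in $O(M^2)$ operations. This is $O(N)$, because $M\le p$, and Proposition 2 is used only when $p\le\lambda^2$ or $p\le\sqrt N$. The other constants are the entries of $D$ in case (ii), the logarithms in the rank-two and Toeplitz matrices, and the data of the polynomial routines. Each costs no more, up to a constant factor, than the on-line step that uses it.

The off-line cost is therefore $O(N\log N+N\Phi)$. This completes the proof of Theorem 1. ∎

**Remark 1.** The table compares on-line costs. Here $c>0$ and $\eta>0$ are fixed, and logarithms are omitted in the SBD column.

| Points and tolerance | SBD [4] | FMM | Theorem 1 |
|---|---|---|---|
| As in (iii), $\varepsilon=N^{-c}$ | $N^{4/3}$ | $N\log N$ | $N(\log\log N)^2$ |
| Arbitrary, $\varepsilon=N^{-c}$ | not covered | $N\log N$ | $N(\log N)^{1/3+\eta}$ |
| Arbitrary, $\log N\ge p^2$ | not covered | $Np$ | $Np^\eta$ |
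| Arbitrary, any $\varepsilon$ | not covered | $Np$ | $N\sqrt{p\log p}$ |

**Remark 2.** Suppose that $\varepsilon=N^{-c}$, and that the ratio of the largest to the smallest distance between the points is bounded by a fixed power of $N$. The compressed quadtree can then be built in $O(N)$ operations by radix sorting [8]. In case (i), $S$ is of order $(\log N)^{2/3}$, so the binary searches cost $O(N(\log N)^{1/3})$. The off-line and on-line parts together then take $O(N(\log N)^{1/3+\eta})$ operations.

**Remark 3.** Theorem 1 improves the complexity of (1) by a different algorithm, and gives no new bound for the SBD itself. Unlike the SBD, the method is specific to the logarithmic kernel. We do not analyze floating-point errors, and the constants in (i) are too large for practical use. We do not know whether the exponent $1/3$ is optimal, or whether a cost per point polylogarithmic in $p$ is possible for arbitrary points.
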